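\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\NI}{\mathcal{I}^N}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\vb}{\bm{v}}
\newcommand{\g}{\bm{g}}
\newcommand{\x}{\bm{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|}

\title{Revisiting Weight Importance and Hessian Bias:\\
A Short Proof that Larger Hessian Wins More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resetting a group of trained weights to its initial value reveals how much that
group has contributed to learning. The ``larger Hessian wins more'' theorem of
Li, Sattar, Thrampoulidis and Oymak bounds this contribution for gradient descent
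under blockwise smoothness and Polyak--\L{}ojasiewicz conditions. We give a short
proof based on the fact that the square root of the loss is Lipschitz along each
block. A geometric series bounds how far a block moves, and both importance bounds
then follow by squaring, with better constants. We also examine the joint
smoothness of the loss, which the original proof uses and the original statement
omits. It is needed only for linear convergence, and a four-variable example shows
that the statement is false if it is simply dropped.
\end{abstract}

\section{Introduction}

In an over-parameterized model, several groups of weights may each be able to fit
the data. To decide what to prune, one would like to know which group does the
fitting. Li, Sattar, Thrampoulidis and Oymak \cite[Theorem 4.3]{LSTO} showed that
curvature decides this. Suppose the smoothness constant of a block is small
compared with the total Polyak--\L{}ojasiewicz (PL) constant. Then undoing the
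training of that block costs little, whereas undoing the training of all other
blocks forfeits almost all the progress.

Their proof, the only one we know of, compares partial and full gradient norms,
derives a descent inequality for the square root of the loss, and tunes the weights
of a Lyapunov function containing a maximum over blocks. This controls the distance
from initialization. Two further arguments, each bounding a gradient along a segment
and integrating it, control the importance of a block and of its complement.

\medskip
\noindent\textbf{Contributions:} This paper shortens the proof and clarifies its
hypotheses.

\smallskip
\noindent$\bullet$ \textbf{One inequality for all three bounds:} The two reset models
are $\bt_\tau-\vb$ and $\bt_0+\vb$, where $\bt_\tau$ is the current iterate and $\vb$
is the displacement of the block. We show that translation by $\vb$ changes the
square root of the loss by a small amount \emph{at every point}. The same quadratic
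inequality gives this fact and the bound on $\vb$. There is no gradient comparison,
Lyapunov function or separate segment estimate, and both importance bounds improve
(Theorem~\ref{thm:main}).

\smallskip
\noindent$\bullet$ \textbf{The role of joint smoothness:} The proof in \cite{LSTO}
passes from blockwise to joint smoothness by taking the Hessian to be positive
semidefinite. We prove the theorem for all jointly smooth losses, convex or not, and
show that blockwise assumptions alone do not give its convergence claim
(Proposition~\ref{prop:counter}). Whenever that claim does hold, our argument gives
all the other conclusions from the blockwise assumptions.

\subsection{Related work}

The tools below are known, and we prove each in the form we need. The simplification
comes from applying them to one block at a time.

\smallskip
\noindent\textbf{Weight importance:} The effect of resetting layers was studied in
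\cite{ZBS,CNS}. Our definitions, and the main theorem apart from its improved
constants, come from \cite{LSTO}. That paper also predicts the pruning risk of linear
models. Those formulas, which we do not treat, are analyzed rigorously in \cite{CLOT}.

\smallskip
\noindent\textbf{Convergence and distance from initialization:} Linear convergence
under PL is due to Polyak \cite{Polyak}; see also \cite{KNS}. The Lyapunov function of
\cite{LSTO} extends one of Oymak and Soltanolkotabi \cite{OS}. We instead sum a
geometric series, as do Gupta, Balakrishnan and Ramdas \cite{GBR} and Liu, Zhu and
Belkin \cite{LZB}. Our distance estimate is the computation of
\cite[Appendix F]{LZB} with a partial gradient in place of the full gradient.

\smallskip
\noindent\textbf{Smoothness and square roots:} Srebro, Sridharan and Tewari
\cite[Lemma 2.1]{SST} bound the derivative of a smooth nonnegative function by its
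square root, and \cite{LSTO} uses such a bound too. We take the idea of working with
the Lipschitz constant of the square root from the generalization theory of Zhou et
al.~\cite{ZKSSS,ZDKS}. That block smoothness constants add up for convex functions
appears in Nesterov \cite{Nesterov}. Our counterexample adapts the classical function
$xy\log(x^2+y^2)$, whose pure second derivatives are bounded although its mixed
derivative is not; see \cite{Elgindi} for this logarithmic phenomenon.

\smallskip
Section~\ref{sec:setup} gives the definitions, Section~\ref{sec:main} states and
discusses the results, and Section~\ref{sec:conc} lists open questions. Complete
proofs follow in the supplementary material.

\section{Problem Setup}\label{sec:setup}

Throughout, $\tn{\cdot}$ is the Euclidean norm, $a_+=\max(a,0)$ and
$[p]=\{1,\dots,p\}$. For $\Delta\subseteq[p]$, we write $\bar\Delta$ for its
complement and $\bt_\Delta\in\R^p$ for the projection of $\bt$ onto the coordinates in
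$\Delta$. The loss $\Lc:\R^p\to\R$ is differentiable with $\min\Lc=0$, and
$\nabla_\Delta\Lc=(\nabla\Lc)_\Delta$. The next two notions are those of \cite{LSTO}.

\begin{definition}[Natural importance (NI)]
The importance of the block $\Delta$ of $\bt$, relative to an initialization $\bt_0$,
is the increase in loss caused by resetting that block:
\[
\NI_\Delta(\bt,\bt_0)=\Lc\big((\bt_0)_\Delta+\bt_{\bar\Delta}\big)-\Lc(\bt).
\]
\end{definition}

\begin{definition}[Partial PL and Smoothness (PPLS)]
The loss is $M$-smooth on $\Delta$ if
\[
\tn{\nabla_\Delta\Lc(\bt+\vb)-\nabla_\Delta\Lc(\bt)}\le M\tn{\vb}
\]
for all $\bt$ and all $\vb$ supported on $\Delta$. When $\Delta=[p]$, we call it jointly
$M$-smooth. It satisfies PPLS on $\Delta$ with parameters $M\ge m\ge0$ if it is
$M$-smooth on $\Delta$ and $\tn{\nabla_\Delta\Lc(\bt)}^2\ge2m\Lc(\bt)$ for all $\bt$.
\end{definition}

\section{Hessian Bias and the Role of Joint Smoothness}\label{sec:main}

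We state the theorem in two parts to show where each hypothesis enters.

\begin{theorem}[Larger Hessian Wins More]\label{thm:main}
Let $\Delta_1,\dots,\Delta_D$ partition $[p]$, and let $\Lc$ satisfy PPLS on each
$\Delta_i$ with parameters $L_i\ge\mu_i\ge0$. Put $L=\sum_iL_i$ and $\mu=\sum_i\mu_i$.
Fix $\bt_0$ and $0<\eta\le1/L$, and let
$\bt_{\tau+1}=\bt_\tau-\eta\nabla\Lc(\bt_\tau)$.
\begin{enumerate}
\item[(a)] If $\Lc$ is jointly $L$-smooth, or if $\Lc$ is convex, then
\begin{equation}\label{eq:rate}
\Lc(\bt_\tau)\le(1-\eta\mu)^\tau\Lc(\bt_0)\qquad\text{for all }\tau\ge0.
\end{equation}
\item[(b)] Suppose \eqref{eq:rate} holds and $\mu>0$. Fix $i$ and put $\kappa=L_i/\mu$.
Then, for all $\tau\ge0$,
\begin{align}
\tn{(\bt_\tau-\bt_0)_{\Delta_i}}^2&\le8\kappa\Lc(\bt_0)/\mu,\label{eq:dist}\\
\NI_{\Delta_i}(\bt_\tau,\bt_0)&\le
 \big[4\kappa^2+4\kappa(1-\eta\mu)^{\tau/2}\big]\Lc(\bt_0),\label{eq:upper}\\
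\NI_{\bar\Delta_i}(\bt_\tau,\bt_0)&\ge
 \big[(1-2\kappa)_+^2-(1-\eta\mu)^\tau\big]\Lc(\bt_0).\label{eq:lower}
\end{align}
\end{enumerate}
\end{theorem}

Thus, at the end of training, resetting a block with small $\kappa$ brings back at most
a fraction $4\kappa^2$ of the initial loss. Resetting everything else brings back at
least a fraction $(1-2\kappa)^2$.

\medskip
\noindent\textbf{Comparing the bounds:} Inequalities \eqref{eq:rate} and
\eqref{eq:dist} are exactly those of \cite[Theorem 4.3]{LSTO}. That theorem has
$8\kappa^2$ in place of $4\kappa^2$ in \eqref{eq:upper}, and $1-4\kappa-8\kappa^2$ in
place of $(1-2\kappa)_+^2$ in \eqref{eq:lower}. Since $(1-2\kappa)_+^2\ge1-4\kappa$, our
bounds imply all four original conclusions, for the same step sizes.

\medskip
\noindent\textbf{Comparing the hypotheses:} The hypothesis of part (a) is not printed in
the statement of \cite[Theorem 4.3]{LSTO}. It enters in Step 1 of the proof there, which
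deduces joint $L$-smoothness from positive semidefiniteness of the Hessian. One could
also read PPLS as asking that $\nabla_{\Delta_i}\Lc$ be $L_i$-Lipschitz in the whole
vector $\bt$. Joint $L$-smoothness would then follow from the triangle inequality, and
Theorem~\ref{thm:main} would assume nothing extra. Under the literal blockwise reading,
the printed statement is false.

\begin{proposition}[PPLS does not imply descent]\label{prop:counter}
For every $\eta>0$ there is a real-analytic loss on $\R^4$ with minimum zero that
satisfies PPLS on two complementary blocks, with $L_1=L_2=5$ and $\mu_1=\mu_2>0$, and
a point $\bt_0$ such that
\[
\Lc\big(\bt_0-\eta\nabla\Lc(\bt_0)\big)>\Lc(\bt_0).
\]
\end{proposition}

For $\eta=1/L=1/10$, this violates \eqref{eq:rate}. On the other hand, part (b) assumes
only PPLS and \eqref{eq:rate}, which is itself the first conclusion of the printed
statement. It therefore covers \emph{every} loss, step size and initialization for which
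that statement is true.

\section{Conclusion}\label{sec:conc}

Once the loss decays linearly, the distance and importance bounds for a block follow
from a quadratic upper bound on that block alone. Interactions between blocks matter
only for the decay. Two questions remain. What are the best constants in
\eqref{eq:dist}--\eqref{eq:lower} for jointly smooth losses at $\eta=1/L$? Under PPLS
alone, how must the step size depend on $L/\mu$ to guarantee \eqref{eq:rate}?

\appendix
\section*{Organization of the Supplementary Material}
\begin{enumerate}
\item Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main},
followed by a check of its tightness.
\item Appendix~\ref{app:counter} constructs the example of
Proposition~\ref{prop:counter}. The theorem does not depend on it.
\end{enumerate}

\section{Larger Hessian Wins More via the Square Root of the Loss}\label{app:main}

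Write $r(\bt)=\sqrt{2\Lc(\bt)}$. For least squares this is the norm of the residual. The
following lemma says that it behaves like one in general.

\begin{lemma}\label{lem:root}
Let $\Lc\ge0$ be $M$-smooth on $\Delta$. For all $\bt$ and all $\vb$ supported on $\Delta$,
\[
\tn{\nabla_\Delta\Lc(\bt)}\le\sqrt M\,r(\bt)
\qquad\text{and}\qquad
|r(\bt+\vb)-r(\bt)|\le\sqrt M\,\tn{\vb}.
\]
\end{lemma}

\begin{proof}
Put $\g=\nabla_\Delta\Lc(\bt)$. Smoothness gives the usual Taylor bound
\begin{equation}\label{eq:quad}
0\le r(\bt+\vb)^2\le r(\bt)^2+2\langle\g,\vb\rangle+M\tn{\vb}^2.
\end{equation}
For $\vb=t\g$, the right side is nonnegative for all real $t$. Its discriminant is
therefore nonpositive, so $\tn{\g}^4\le M\tn{\g}^2r(\bt)^2$, which is the first claim.
By that claim, the right side of \eqref{eq:quad} is at most
$(r(\bt)+\sqrt M\tn{\vb})^2$. Take square roots, and exchange $\bt$ and $\bt+\vb$ for
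the other direction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Step 1: Linear convergence.} Fix $\bt$ and put $\g=\nabla\Lc(\bt)$. Adding the
partial PL inequalities gives $\tn{\g}^2\ge2\mu\Lc(\bt)$. So \eqref{eq:rate} follows by
iterating
\begin{equation}\label{eq:descent}
\Lc(\bt-\eta\g)\le\Lc(\bt)-\tfrac\eta2\tn{\g}^2.
\end{equation}
For jointly $L$-smooth $\Lc$, this follows from \eqref{eq:quad} with $\Delta=[p]$ and
$\vb=-\eta\g$, since $\eta L\le1$. For convex $\Lc$, it follows from Jensen's inequality
applied to
\[
\bt-\eta\g=(1-\eta L)\bt+\sum_{j:\,L_j>0}\eta L_j\,(\bt-\g_{\Delta_j}/L_j),
\]
because $\Lc(\bt-\g_{\Delta_j}/L_j)\le\Lc(\bt)-\tn{\g_{\Delta_j}}^2/(2L_j)$ by
\eqref{eq:quad}. Blocks with $L_j=0$ have $\g_{\Delta_j}=0$ by Lemma~\ref{lem:root}.

\medskip
\noindent\textbf{Step 2: Distance and importance.} Put $q=\sqrt{1-\eta\mu}$,
$r_0=r(\bt_0)$ and $\vb=(\bt_\tau-\bt_0)_{\Delta_i}$. By \eqref{eq:rate},
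$r(\bt_t)\le q^tr_0$. Since $1-q\ge\eta\mu/2$, the first claim of Lemma~\ref{lem:root}
gives
\begin{equation}\label{eq:series}
\tn{\vb}\le\eta\sum_{t<\tau}\tn{\nabla_{\Delta_i}\Lc(\bt_t)}
\le\sqrt{L_i}\,r_0\,\eta\sum_{t<\tau}q^t\le\frac{2\sqrt{L_i}\,r_0}{\mu}.
\end{equation}
Its square is \eqref{eq:dist}. By the second claim, adding or subtracting $\vb$ at any
point changes $r$ by at most $2\kappa r_0$. Hence
\begin{equation}\label{eq:reset}
r(\bt_\tau-\vb)\le r(\bt_\tau)+2\kappa r_0
\qquad\text{and}\qquad
r(\bt_0+\vb)\ge(1-2\kappa)_+\,r_0.
\end{equation}
These two points are $\bt_\tau$ with $\Delta_i$ reset and with $\bar\Delta_i$ reset,
respectively. Square both inequalities, subtract $r(\bt_\tau)^2$, use
$r(\bt_\tau)\le q^\tau r_0$ on the right, and divide by two. The results are
\eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\subsection{The Argument is Tight}

Step 2 applies to any $q$ with $r(\bt_t)\le q^tr_0$, provided we keep
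$s=\eta\sum_{t<\tau}q^t$ in place of its upper bound $2/\mu$. Then \eqref{eq:series} and
\eqref{eq:reset} read
\[
\tn{\vb}\le\sqrt{L_i}\,s\,r_0,\qquad
r(\bt_\tau-\vb)\le r(\bt_\tau)+L_is\,r_0,\qquad
r(\bt_0+\vb)\ge(1-L_is)_+\,r_0.
\]
All three are equalities for regression with one sample, a test case also used in
\cite[Proposition B.2]{LSTO}. Indeed, let $\Lc(\bt)=\frac12(y-\x^T\bt)^2$ with $\x\ne0$,
so that $L_i=\mu_i=\tn{\x_{\Delta_i}}^2$. The residual $e_t=y-\x^T\bt_t$ equals $q^te_0$
with $q=1-\eta L$. Hence $\vb=se_0\x_{\Delta_i}$ and $L_is\le Ls\le1$. The residuals at
$\bt_\tau-\vb$ and $\bt_0+\vb$ are $(q^\tau+L_is)e_0$ and $(1-L_is)e_0$, as required.
Here $s\to1/\mu$ as $\tau\to\infty$. In that limit, the only slack in
Theorem~\ref{thm:main}(b) is the factor two in $s\le2/\mu$.

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

\begin{proof}
\textbf{Step 1: A bounded function with a large mixed derivative.} Put
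$\eps=e^{-3/\eta}$, $\rho=x^2+y^2$ and
\[
h(x,y)=xy\,\ell(\rho),\qquad\ell(\rho)=\log\frac{1+\rho}{\eps+\rho}.
\]
We claim that, on all of $\R^2$,
\begin{equation}\label{eq:h}
|h|\le\tfrac12,\qquad|h_x|,|h_y|\le2,\qquad|h_{xx}|,|h_{yy}|\le3.
\end{equation}
For $\rho>0$ we have $0\le\ell(\rho)\le\log(1+1/\rho)\le\min(\rho^{-1},\rho^{-1/2})$.
As $|xy|\le\rho/2$, this gives the first bound. It also gives
\[
|h_x|=\left|y\,\ell(\rho)-\frac{2(1-\eps)x^2y}{(1+\rho)(\eps+\rho)}\right|
\le1+\frac{2\sqrt\rho}{1+\rho}\le2.
\]
For every $a>0$, the quantity
\[
\partial_x^2\big[xy\log(a+\rho)\big]=\frac{2xy}{a+\rho}\left(3-\frac{2x^2}{a+\rho}\right)
\]
has the sign of $xy$ and absolute value at most $3$. Subtracting its values at $a=1$ and
$a=\eps$ shows that $|h_{xx}|\le3$. Symmetry in $x$ and $y$ completes \eqref{eq:h}.

Since $\ell(0)=3/\eta$, a gradient step of size $\eta$ on $h$ sends $(t,t)$ to $(t',t')$,
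where $t'=-2t+O(t^3)$ as $t\to0$. Thus $h(t',t')-h(t,t)=9t^2/\eta+O(t^4)$. Fix $t>0$ small
enough that this difference is positive.

\medskip
\noindent\textbf{Step 2: Enforcing PPLS.} For $0<\delta\le1$, take the blocks $(x,z_1)$
and $(y,z_2)$ and define
\[
\Lc(x,z_1,y,z_2)=w^2+h(x,y)\sin^2w,\qquad w=\delta(z_1+z_2).
\]
By \eqref{eq:h}, $w^2/2\le\Lc\le3w^2/2$, so $\min\Lc=0$. For $j=1,2$,
\[
(\partial_{z_j}\Lc)^2=\delta^2(2w+h\sin2w)^2\ge\delta^2w^2\ge\tfrac23\delta^2\Lc,
\]
so each block satisfies the PL inequality with $\mu_j=\delta^2/3$. The Hessian on the
first block is
\[
\begin{pmatrix}
h_{xx}\sin^2w&\delta h_x\sin2w\\
\delta h_x\sin2w&\delta^2(2+2h\cos2w)
\end{pmatrix}.
\]
By \eqref{eq:h}, its diagonal part has spectral norm at most $3$ and its off-diagonal
part at most $2$. The second block is symmetric, so we may take $L_1=L_2=5$.

\medskip
\noindent\textbf{Step 3: The loss increases.} Let $\bt_0$ have $x=y=t$ and
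$z_1=z_2=\pi/(4\delta)$, so that $w=\pi/2$. After one gradient step on $\Lc$, we have
$x=y=t'$ and $w=\pi/2-2\pi\eta\delta^2$. Neither $t$ nor $t'$ depends on $\delta$, so
\[
\lim_{\delta\to0}\big[\Lc(\bt_1)-\Lc(\bt_0)\big]=h(t',t')-h(t,t)>0.
\]
Any sufficiently small $\delta$ gives the required example.
\end{proof}

\end{document}
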